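\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[vlined,linesnumbered]{algorithm2e}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\len}{\langle\M\rangle}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Refine}{\textsc{Refine}}
\newcommand{\Split}{\textsc{Split}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}~}

\begin{document}
\title{Optimal Conditional Probabilities in Acyclic MDPs Faster Than Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\v{C}e\v{s}ka et al.\ decide with linearly many arithmetic operations whether the maximal conditional reachability probability of an acyclic Markov decision process (MDP) exceeds a threshold. To find the probability itself, they spend one such query per bit. We give two faster deterministic algorithms for acyclic MDPs with rational probabilities. Let the MDP have $m$ transitions, and let its path probabilities have a common denominator of $L$ bits. Up to polylogarithmic factors and the cost of reading the input, the first algorithm computes the exact optimum and an optimal policy in $mL$ bit operations. This is the bound for a single threshold query in exact arithmetic. The second algorithm needs $m\sqrt{L}$ arithmetic operations, which is subquadratic for probabilities of logarithmic length. For precision $\varepsilon$, both bounds hold with $\log(1/\varepsilon)$ in place of $L$.
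\end{abstract}

\section{Introduction}
Markov decision processes (MDPs) describe systems that combine chance with unresolved choices. Once such a system has been observed, the relevant questions are conditional: `How likely is a failure in the worst case, given the sensor readings so far?' The answer is the \emph{maximal conditional reachability probability}~\cite{AR08}
\[
\lambda^* ~=~ \sup_\sigma \frac{\Pr^\sigma(\lozenge G\cap\lozenge E)}{\Pr^\sigma(\lozenge E)},
\]
where $G$ is the goal, $E$ is the evidence, and $\sigma$ ranges over the policies that can reach $E$. Acyclic MDPs are a central case. They arise when a runtime monitor unrolls a model along a trace~\cite{JTS21} and in inference for discrete probabilistic programs~\cite{GK26}. This paper studies how much more it costs, on acyclic MDPs, to \emph{compute} $\lambda^*$ than to \emph{compare} it with a given number.

\subsubsection*{From thresholds to optimal values.}
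The main theorem of \v{C}e\v{s}ka, Junges, van der Maas, Mac\'ak and Quatmann~\cite[Thm.~1]{CJMMQ26} compares $\lambda^*$ with $\lambda$ through the sign of
\[
V(\lambda) ~=~ \max_\sigma\ \big(\Pr\nolimits^\sigma(\lozenge G\cap\lozenge E)-\lambda\cdot\Pr\nolimits^\sigma(\lozenge E)\big).
\]
On an acyclic MDP with $m$ transitions, dynamic programming finds this sign with $O(m)$ arithmetic operations~\cite[Prop.~1]{CJMMQ26}. Bisection then delivers $K$ bits of $\lambda^*$ with $K$ queries~\cite[Prop.~2]{CJMMQ26}. If the path probabilities have a common denominator of $L$ bits, the exact value takes $\Theta(L)$ bisection steps. Even when all probabilities are $\frac12$ or $1$, $L$ can be linear in $m$. Exact optimization then takes quadratically many arithmetic operations and cubically many bit operations.

Better query points do not help: every deterministic method that only calls a solver for $V$ needs $\Omega(K)$ calls (Proposition~\ref{prop:blackbox}). We therefore look inside the dynamic program, in two ways.

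\paragraph{A numerical perspective.}
In a suitable form, the dynamic program tolerates small relative errors in all of its constants, however unlikely the evidence is. This form survives when we move the origin to a point just below the solution. So we can compute half of the bits, move the origin there, and compute the other half, each time at half the precision. Most evaluations then use very short numbers.

\paragraph{A geometric perspective.}
Each intermediate value of the dynamic program is a convex function of the parameter. If such a function stays bent while the search interval shrinks, then its bend marks the position of the solution. A small part of the program can locate this bend cheaply. If the solution lies elsewhere, that part becomes flatter, and this cannot happen too often. A hierarchy of such predictions produces, on average, about $\sqrt K$ bits for the price of one query.

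\begin{table}[t]
\centering
\caption{Bounds for acyclic MDPs with $m$ transitions and depth $d$, omitting polylogarithmic factors and the cost of reading the input. The first two rows list what direct implementations give. The entry $mK^2$ already uses the floating-point analysis of Section~\ref{sec:bit}.}
\label{tab:bounds}
\begin{tabular}{l@{\quad}c@{\quad}c@{\qquad}c@{\quad}c}
\toprule
& \multicolumn{2}{c}{bit operations} & \multicolumn{2}{c}{arithmetic operations}\\
& $K$ bits & exact & $K$ bits & exact\\
\midrule
Bisection~\cite{CJMMQ26} & $mK^2$ & $mL^2$ & $mK$ & $mL$\\
Parametric search~\cite{Meg79,Meg83} & $mdL$ & $mdL$ & $md$ & $md$\\
Theorem~\ref{thm:bit} & $mK$ & $mL$ & & \\
Theorem~\ref{thm:arith} & & & $m\sqrt K$ & $m\sqrt L$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection*{Related work.}
Andr\'es and van Rossum~\cite{AR08} introduced conditional model checking for MDPs. Baier et al.~\cite{BKKM14} obtained a polynomial algorithm for general MDPs by restarting the runs that miss the evidence. For an acyclic input, the restart MDP has a single feedback state, and bisection on the value of such a state appears in~\cite{ACS14}. The Newton--Dinkelbach method and its accelerations~\cite{Din67,DKNV23} use only values and slopes of $V$, so Proposition~\ref{prop:blackbox} applies to them. Megiddo's parametric search~\cite{Meg79,Meg83} does look inside the program, but pays for each of its layers. Our second algorithm follows Megiddo in fixing comparisons in topological order. It departs from that method by fixing whole blocks approximately, guided by their slopes.

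Our first algorithm adapts several known ideas. Subtraction-free formulas give entrywise perturbation bounds for Markov chains~\cite{OC93}; see also~\cite{CGNPY24} on floating-point bit complexity. Moving the origin is potential-based reward shaping~\cite{NHR99}. It serves to refine solutions of linear programs~\cite{GSW16} and of discounted MDPs~\cite{GST26}. The halving recursion has the shape of the fast gcd algorithm~\cite{Sch71}. What we add is that the perturbation bound persists under shifts, so that no condition number enters the precision.

\subsubsection*{Contributions.}
For acyclic MDPs with rational probabilities, we strengthen the threshold result of~\cite{CJMMQ26} to optimization; see Table~\ref{tab:bounds}. Theorem~\ref{thm:bit} computes $\lambda^*$ and an optimal policy within the bit bound of one exact threshold query, up to polylogarithmic factors. Theorem~\ref{thm:arith} counts arithmetic operations, as~\cite{CJMMQ26} does, and replaces the number of bisection steps by its square root, again up to polylogarithmic factors. For $L$ and $d$ of order $m$, the exponents of $m$ drop from $3$ to $2$ and from $2$ to $\frac32$, respectively. The two bounds come from different algorithms. Both are asymptotic, and we report no experiments.

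\section{Preliminaries}
We use the notation of~\cite{CJMMQ26}. An MDP $\M=(S,\mathit{Act},\mathbf P,s^I)$ has finitely many states and actions, an initial state $s^I$, and a distribution $\mathbf P(s,\alpha)$ for each action $\alpha$ enabled in $s$. Each state has an enabled action. Policies may depend on the history, and $\lozenge G$ is the set of paths that visit $G\subseteq S$. The MDP is \emph{acyclic} if its transition graph has no cycles other than self-loops. All probabilities are rational. We write $m$ for the number of transitions and $\len$ for the binary encoding length.

\paragraph{Normalization.}
Suppose that an action of an acyclic MDP has self-loop probability $p_0$. If $p_0=1$, we call it a \emph{stop action}. Otherwise we delete the loop and divide the other probabilities of the action by $1-p_0$. We fix an integer $L$ with $2\le L\le\len$ such that the probabilities of all finite paths of the normalized MDP have a common denominator $D\le2^L$. The algorithms need to know $L$ but not $D$.

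The choice $L=\len$ is always valid. Indeed, a path uses each action other than a stop action at most once. So we may take for $D$ the product of the denominators of all non-loop probabilities and the numerators of all nonzero values $1-p_0$. If the normalized MDP has depth $d$ and its probabilities are multiples of $1/q$, then $D=q^d$ works as well.

\paragraph{Cost models.}
\emph{Arithmetic operations} are $+,-,\times,\div$ and comparisons, applied to rationals of polynomial length. \emph{Bit operations} refer to a random access machine with logarithmic cost. There, an operation on $s$-bit rationals, or a rounded operation on floating-point numbers of $s$ bits, costs $s\log^{O(1)}s$~\cite{BZ10}. The notation $\Ot$ hides factors polylogarithmic in $\len$ and, for $\varepsilon>0$, in $\log(1/\varepsilon)$. The base of $\log$ is two. We write $a\approx_\delta b$ if $a=\exp(\vartheta)\,b$ for some $\vartheta\in[-\delta,\delta]$. Finally, $f'$ denotes the \emph{right} derivative of $f$.

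\section{Conditional Reachability as Root Finding}
\label{sec:circuits}
We consider the following problem. It asks for a relative error and thus subsumes the optimization problem of~\cite{CJMMQ26} on acyclic MDPs.

\begin{problem}[Acyclic Conditional Reachability Optimization]\label{prob}
Given an acyclic MDP $\M$, sets $G,E\subseteq S$ with $E$ reachable, and $\varepsilon\in[0,\frac12]$, compute $\lambda$ with $|\lambda-\lambda^*|\le\varepsilon\lambda^*$. If $\varepsilon=0$, also compute a policy that attains $\lambda^*$.
\end{problem}
A graph search detects whether $\lambda^*=0$, in which case any policy that can reach $E$ is optimal. From now on $\lambda^*>0$. We work with $x=1/\lambda$ and $x^*=1/\lambda^*$, because this gives all constants of the dynamic program the same sign.

\begin{definition}
A \emph{circuit} $\C$ consists of gates $1,\dots,N$, where gate $g$ computes a function $f_g\colon\mathbb R\to\mathbb R$. A gate is either a \emph{source}, computing $x$ or $0$, or it computes the sum or the maximum of two \emph{wires} from earlier gates. A wire $e$ from gate $i$ has a \emph{gain} $p_e>0$ and a \emph{toll} $c_e\ge0$ and carries $p_ef_i-c_e$. Gate $N$ is a maximum gate with a toll-free wire from a source $0$.
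\end{definition}
A \emph{selection} $\sigma$ chooses one wire at each maximum gate. Under $\sigma$, gate $g$ computes an affine function $A_g^\sigma x-P_g^\sigma$. Here $A^\sigma_g$ and $P^\sigma_g$ are polynomials in the gains and tolls, with nonnegative coefficients and degree at most $N$. By induction, $f_g(x)=\max_\sigma(A_g^\sigma x-P_g^\sigma)$. So $f_g$ is convex, nondecreasing and piecewise affine. The \emph{root} of $\C$ is
\begin{equation}\label{eq:root}
r(\C)~=~\min\{P_N^\sigma/A_N^\sigma \mid A_N^\sigma>0\}.
\end{equation}
All our circuits have a positive, finite root. For $x\ge0$,
\begin{equation}\label{eq:test}
f_N(x)>0 \text{ iff } x>r(\C), \qquad f_N'(x)>0\text{ iff } x\ge r(\C).
\end{equation}
The next lemma restates the reduction of~\cite{CJMMQ26} in this language (proof in Appendix~\ref{app}).

\begin{lemma}\label{lem:circuit}
With $O(m)$ arithmetic operations one can build a circuit $\C_\M$ with $N=O(m)$ gates and root $x^*\in[1,2^L]$. Its gains are $1$ or normalized probabilities, and its tolls are $0$ or $1$. All $A_g^\sigma$ and $P_g^\sigma$ are multiples of $1/D$ in $[0,1]$. A selection that attains~\eqref{eq:root} describes a policy that attains $\lambda^*$.
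\end{lemma}

\begin{example}\label{ex:circuit}
Let $s^I$ have two actions. Action $\alpha$ moves to absorbing states in $G\cap E$ and in $E\setminus G$ with probability $\frac12$ each. Action $\beta$ does so with probabilities $3\cdot2^{-100}$ and $2^{-100}$, and otherwise moves to a sink outside $E$. Then $f_N(x)=\max\{0,\ x/2-1,\ 2^{-100}(3x-4)\}$. The root is $\frac43$, so $\lambda^*=\frac34$.
\end{example}

It suffices to approximate the root, even for exact answers.

\begin{lemma}\label{lem:exact}
Let $K=\lceil\log(1/\varepsilon)\rceil+1$ if $\varepsilon>0$, and $K=3L+3$ if $\varepsilon=0$. Given $\hat x\approx_{2^{-K}}x^*$, Problem~\ref{prob} is solved by $1/\hat x$ if $\varepsilon>0$, and by one exact evaluation of $\C_\M$ if $\varepsilon=0$.
\end{lemma}
\begin{proof}
The first case follows from $\exp(2^{-K})-1\le2^{1-K}$. In the second case $|\hat x-x^*|\le2^{-2L-2}$. Hence $\bar x=\hat x+2^{-2L-1}$ satisfies $x^*<\bar x<x^*+D^{-2}$. Evaluate the circuit at $\bar x$, recording a maximizing selection $\sigma$ and its affine functions. As $f_N(\bar x)>0$, we have $A_N^\sigma>0$ and $x^*\le P_N^\sigma/A_N^\sigma<\bar x$. Both $x^*$ and $P_N^\sigma/A_N^\sigma$ are fractions with denominator at most $D$. They differ by less than $D^{-2}$, so they are equal.\qed
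\end{proof}

\begin{remark}[Minimal Conditional Probabilities]
The construction of Lemma~\ref{lem:circuit} also works for the complement of $\lozenge G$. The minimal conditional probability of $\lozenge G$ is one minus the maximal one of its complement. Our bounds therefore hold for minimization too, exactly or with additive error $\varepsilon$.
\end{remark}

\section{Optimizing at the Bit Cost of One Query}
\label{sec:bit}
For a threshold of $O(L)$ bits, the dynamic program performs $O(m)$ operations on $O(L)$-bit rationals, for a total of $\Ot(mL)$ bit operations. This section attains the same bound for optimization.

\begin{theorem}\label{thm:bit}
For acyclic MDPs, Problem~\ref{prob} can be solved deterministically in $\Ot(\len+m\log(1/\varepsilon))$ bit operations if $\varepsilon>0$, and in $\Ot(\len+mL)$ bit operations if $\varepsilon=0$.
\end{theorem}

\subsubsection*{Step 1: Stability.}
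Two circuits are \emph{$\delta$-close} if they differ only in their gains and tolls, and corresponding values are related by $\approx_\delta$.

\begin{lemma}\label{lem:stable}
If $\C$ and $\C'$ are $\delta$-close, then $r(\C)\approx_{2N\delta}r(\C')$.
\end{lemma}
\begin{proof}
Each monomial of $A_N^\sigma$ and $P_N^\sigma$ is nonnegative and changes by a factor between $\exp(-N\delta)$ and $\exp(N\delta)$. Now apply~\eqref{eq:root}.\qed
\end{proof}

\subsubsection*{Step 2: Moving the Origin.}
Let $\fl$ be a rounding with $\fl(v)\approx_\delta v$. It uses mantissas of $O(\log(1/\delta))$ bits and unbounded exponents. A \emph{rounded evaluation} of $\C$ at $z>0$ computes values $v_g$ for the gates and $u_e$ for the wires as follows. Sources get $z$ or $0$. A wire $e$ from gate $i$ gets $u_e=\fl(p_ev_i-c_e)$, where the product is formed exactly. A gate $g$ with wires $e,e'$ gets $v_g=\fl(u_e+u_{e'})$ or $v_g=\max\{u_e,u_{e'}\}$.

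The \emph{shifted circuit} $\C_z$ has the gates and gains of $\C$. Its wires into sum gates are toll-free. A wire $e$ into a maximum gate $g$ has toll $\fl(v_g-u_e)\ge0$.

\begin{lemma}\label{lem:shift}
There is a circuit $\hat\C$ that is $2\delta$-close to $\C$ and whose gates have exactly the values $v_g$ at $z$. If $z<r(\hat\C)$, then $\C_z$ is a circuit and $r(\C_z)\approx_{4N\delta}r(\hat\C)-z$.
\end{lemma}
\begin{proof}
Each rounding multiplies its argument by a factor $\approx_\delta1$. Multiply the gain and the toll of every wire by the factor of that wire. If the wire enters a sum gate, multiply them also by the factor of that gate. This defines $\hat\C$. Write $\hat p_e$ for its gains and $\hat f_g$ for its functions. By induction, $\hat f_g(z)=v_g$, and the wires into maximum gates carry $u_e$ at $z$.

Put $h_g(y)=\hat f_g(z+y)-v_g$. At $z+y$, a wire $e$ from $i$ carries its value at $z$ plus $\hat p_eh_i(y)$. For a gate $g$ with wires $e,e'$ from $i,i'$, this gives
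\[
h_g=\hat p_eh_i+\hat p_{e'}h_{i'}\quad\text{or}\quad
h_g=\max\{\hat p_eh_i-(v_g-u_e),\ \hat p_{e'}h_{i'}-(v_g-u_{e'})\},
\]
according to its type. At sources, $h_g(y)$ is $y$ or $0$. If $z<r(\hat\C)$, then $v_N=0$, so the wire from $0$ into gate $N$ stays toll-free. The $h_g$ are thus computed by a circuit, whose root is $r(\hat\C)-z$ by~\eqref{eq:test}. This circuit is $2\delta$-close to $\C_z$, and Lemma~\ref{lem:stable} applies.\qed
\end{proof}

\begin{example}
Without rounding, shifting the circuit of Example~\ref{ex:circuit} to $z=\frac54$ gives $\max\{0,\ y/2-\frac38,\ 2^{-100}(3y-\frac14)\}$. Its root is $\frac1{12}=\frac43-\frac54$. A relative error in this root has an effect on $x^*$ that is sixteen times smaller. The factor $2^{-100}$ lengthens the exponents but not the mantissas.
\end{example}

\subsubsection*{Step 3: Halving the Precision.}
Algorithm~\ref{alg:refine} applies the shift recursively. Its base case uses the test `$v_N>0$' of a rounded evaluation. It first tries the points $2^{\pm2^i}$ for $i=0,1,\dots$ until it has a lower point that fails the test and an upper point that passes. It then bisects the exponent, and finally the mantissa, until it has a failing point $x_-$ and a passing point $x_+$ with $x_-\approx_{2^{-k-1}}x_+$.

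\begin{algorithm}[t]
$\delta\gets2^{-k}/(64N)$; round all gains and tolls of $\C$ with $\fl$\;
\lIf{$k\le10$}{\Return $x_+$ from the base case}
$k'\gets\lceil k/2\rceil+4$; \ $\beta\gets2^{-k'}$\;
$z\gets(1-4\beta)\cdot\Refine(\C,k')$\;
compute $\C_z$ by a rounded evaluation of $\C$ at $z$\;
$y\gets\Refine(\C_z,k')$\;
\Return $\fl(z+y)$\;
\caption{$\Refine(\C,k)$}
\label{alg:refine}
\end{algorithm}

\begin{lemma}\label{lem:refine}
$\Refine(\C,k)\approx_{2^{-k}}r(\C)$.
\end{lemma}
\begin{proof}
Let $r$ be the root after the rounding in Line~1. By Lemma~\ref{lem:stable}, this rounding changes the logarithm of the root by at most $2^{-k}/32$. Every circuit $\hat\C$ from Lemma~\ref{lem:shift} has a root $\hat r\approx_{2^{-k}/16}r$.

In the base case, \eqref{eq:test} gives $x_-\le r\exp(2^{-k}/16)$ and $x_+\ge r\exp(-2^{-k}/16)$. Hence $|\ln(x_+/r)|\le(\frac12+\frac1{16})2^{-k}$, which suffices.

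For $k>10$ we have $k'<k$ and use induction. The first call gives
\[
(1-5\beta)r~\le~z~\le~(1-2\beta)r.
\]
Moreover, $|\hat r-r|\le2^{-k}r/8\le\beta r$. It follows that $\beta r\le\hat r-z\le6\beta r$. So Lemma~\ref{lem:shift} applies, and the second call gives $y\approx_{2\beta}\hat r-z$. As $\beta^2\le2^{-k-8}$,
\[
|z+y-r|~\le~3\beta\cdot6\beta r+2^{-k}r/8~\le~2^{-k}r/4.
\]
Thus $|\ln((z+y)/r)|\le2^{-k}/2$. The roundings in the first and the last line add less than $2^{-k}/16$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:bit}]
We run $\Refine(\C_\M,K)$ and apply Lemma~\ref{lem:exact}. Since $k'-9\le(k-9)/2$, the calls at depth $i$ have $k\le9+K/2^i$. The depth is therefore at most $\lceil\log K\rceil$, and on each level the values of $k$ sum to $O(K)$. Below the top level, a call reads and computes only mantissas of $O(k+\log N)$ bits.

We next bound the exponents. Let $s=O(K+\log N)$ bound all mantissa lengths. Gains change only by one rounding per level, so their exponents are $O(L)$. Suppose the nonzero tolls of a circuit have exponents of absolute value at most $U$. By~\eqref{eq:root}, its root has exponent $O(NL)+U$ in absolute value, and so does $z$. A nonzero sum of two $s$-bit floating-point numbers is, in absolute value, within a factor $2^{O(s)}$ of the larger one. Hence each gate extends the exponent range by $O(s+L)$, and the tolls of $\C_z$ have exponents at most $U+O(N(s+L))$ in absolute value. Over $O(\log K)$ levels, all exponents remain polynomial in $N,K,L$. They need $O(\log(NKL))$ bits, and a base case needs $O(\log(NKL))$ evaluations.

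Each call thus costs $\Ot(Nk)$ without its subcalls, and the recursion costs $\Ot(mK)$. Preparing the rounded gains costs $\Ot(\len+mK)$, as $1-p_0$ is computed and rounded once per action. For $\varepsilon=0$ we have $K=O(L)$, and the final exact evaluation costs $\Ot(\len+mL)$.\qed
\end{proof}

\section{Optimizing with Fewer Arithmetic Operations}
\label{sec:arith}
Algorithm~\ref{alg:refine} still performs about $K$ evaluations; it only makes them cheaper. We now reduce the number of operations.

\begin{theorem}\label{thm:arith}
For acyclic MDPs, Problem~\ref{prob} can be solved deterministically with
\[
O\big(m\sqrt K\cdot\log^2K\cdot\log(mL)\big)
\]
arithmetic operations, where $K=\lceil\log(1/\varepsilon)\rceil+1$ if $\varepsilon>0$, and $K=3L+3$ if $\varepsilon=0$.
\end{theorem}
Throughout this section, $f_g$ refers to $\C_\M$. All intervals are closed, and $|Y|$ is the length of $Y$. A partition of an interval consists of subintervals of positive length, called \emph{pieces}, that share only endpoints.

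\subsubsection*{Step 1: Measuring Bend.}
For a set $B$ of gates, let
\[
\Phi_B(x)=\sum_{g\in B}\ln\max\{f_g'(x),2^{-L-1}\},\qquad
\kappa_B([a,b])=\Phi_B(b)-\Phi_B(a).
\]
We call $\kappa_B(Y)$ the \emph{bend} of $B$ on $Y$. It is additive in $B$, lies in $[0,N(L+1)]$, and does not increase when $Y$ shrinks.

A \emph{restriction} $R$ fixes the choice of a wire at some maximum gates. We write $f^R_g$, $\Phi^R_B$ and $\kappa^R_B$ for the resulting quantities. Each $f^R_g$ is convex and nondecreasing, and $f_g^R\le f_g$. By Lemma~\ref{lem:circuit}, its slopes lie in $\{0\}\cup[2^{-L},1]$. We call $R$ \emph{$\delta$-accurate on $J$} if
\[
f_g(x-\delta)~\le~f_g^R(x)\qquad\text{for all gates $g$ and all $x\in J$.}
\]
The error is measured along the $x$-axis, so later gates do not amplify it.

Let $B$ be a set of consecutive gates, and let $R$ fix exactly the maximum gates before $B$. To \emph{flatten} $B$ on $Y=[a,b]$, we fix each maximum gate of $B$, in order, to a wire whose pair of value and right slope at $a$ is lexicographically largest. By induction, this replaces each $f_g^R$ with $g\in B$ by its right tangent at $a$.

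\begin{lemma}\label{lem:flatten}
If $R$ is $\delta$-accurate on $Y$ and $\kappa_B^R(Y)\le\vartheta<\ln2$, then the restriction $R'$ obtained by flattening $B$ on $Y$ is $(\delta+\vartheta|Y|)$-accurate on $Y$.
\end{lemma}
\begin{proof}
Let $g\in B$. Its contribution to the bend is at most $\vartheta$. Since $\exp(\vartheta)<2$, a zero slope at $a$ forces a zero slope at $b$. In either case $(f_g^R)'(b)\le\exp(\vartheta)(f_g^R)'(a)$.

For $x\in Y$, put $\tilde x=a+\exp(-\vartheta)(x-a)\in Y$. We claim that $f_g^R(\tilde x)\le f_g^{R'}(x)$ for every gate $g$. For $g\in B$ this follows from the slope bound. For sources and for gates before $B$ it follows from $\tilde x\le x$. For the other gates it follows by induction, because wires and gates are monotone. As $\tilde x\ge x-\vartheta|Y|$, we conclude that $f_g(x-\vartheta|Y|-\delta)\le f_g(\tilde x-\delta)\le f_g^{R'}(x)$.\qed
\end{proof}

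An accurate restriction has nearly the true bend if we allow a margin $\eta$. For $Y=[a,b]$ with $|Y|\ge2\eta$, write $Y^-=[a+\eta,b-\eta]$.

\begin{lemma}\label{lem:transfer}
Let $R$ be $\delta$-accurate on $J$, let $\eta\ge2\delta>0$, and put $\zeta=4N\delta/\eta$. For every set $B$ of gates and every $Y\subseteq J$ with $|Y|\ge2\eta$,
\[
\kappa_B(Y^-)\le\kappa_B^R(Y)+\zeta\qquad\text{and}\qquad\kappa_B^R(Y^-)\le\kappa_B(Y)+\zeta.
\]
\end{lemma}
\begin{proof}
Let $x,x+\eta\in J$, and abbreviate $f=f_g$ and $\tilde f=f_g^R$. Convexity and accuracy give
\begin{align*}
\eta\,\tilde f'(x)&\le\tilde f(x+\eta)-\tilde f(x)\le f(x+\eta)-f(x-\delta)\le(\eta+\delta)f'(x+\eta),\\
(\eta-\delta)f'(x)&\le f(x+\eta-\delta)-f(x)\le\tilde f(x+\eta)-\tilde f(x)\le\eta\,\tilde f'(x+\eta).
\end{align*}
Both $1+\delta/\eta$ and $1/(1-\delta/\eta)$ are at most $\exp(2\delta/\eta)$. Summing over $B$ yields $\Phi_B^R(x)\le\Phi_B(x+\eta)+\zeta/2$ and $\Phi_B(x)\le\Phi_B^R(x+\eta)+\zeta/2$. Apply these at the two ends of $Y$.\qed
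\end{proof}

\subsubsection*{Step 2: Splitting an Interval.}
Let $t=2^h$ with $h\ge1$. We add unused sources at the front of the circuit so that $t$ divides $N$. Repeatedly halving the sequence of gates gives a binary tree of \emph{blocks}. The whole circuit has height $h$, and a block of height $j$ has $N2^j/t$ gates. If $j\ge1$, its first and second halves are denoted $B_1$ and $B_2$. Define
\[
\Gamma_0=1,\qquad\Gamma_j=2^{2^j+7}N\,\Gamma_{j-1}^2,\qquad\theta_0=1/(2\Gamma_h).
\]
Dividing the recurrence for $\log\Gamma_j$ by $2^j$ shows that $\log\Gamma_h\le t(h+\log N+7)$.

We measure progress by the potential
\[
\Psi(Y)~=~-\log|Y|~-~3\sum_{j=1}^h2^j\sum_{B\text{ of height }j}\log\big(\kappa_B(Y)+\theta_0\big),
\]
which is used only in the analysis. No term decreases when $Y$ shrinks. Since $3\log\frac43>1$, the potential grows by at least $2^j$ in each of two situations:
\begin{enumerate}
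\item[(a)] the length shrinks by a factor of at least $2^{2^j}$;
\item[(b)] for some block $B$ of height $j\ge1$, the value $\kappa_B+\theta_0$ falls to at most $\frac34$ of what it was.
\end{enumerate}

Algorithm~\ref{alg:split} evaluates only the gates of one block $B$. It cuts an interval $J$ into at most seven pieces, \emph{each} of which should make progress. To do so, it follows the median of the bend of $B$ through two recursive splits. Pieces to either side of the median lose about half of the bend. The piece around the median inherits the progress of both recursive calls.

Within a call, $Y^-$ refers to the margin $\eta$ of that call. An interval $[\ell,u]$ is \emph{central} if $\Phi_B^R(\ell)\le\mu\le\Phi_B^R(u)$, where $\mu$ is the average of $\Phi_B^R$ at the two ends of $J^-$. Thus $J^-$ is central. As $\Phi^R_B$ is nondecreasing, every partition of a central interval has a central piece.

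\begin{algorithm}[t]
\lIf{$j=0$}{\Return the two halves of $J$}
$n\gets2^j$; \ $\eta\gets2^{-n-1}|J|$; \ $\zeta\gets2^{n+3}N\theta$; \ $\Gamma\gets\Gamma_{j-1}$; \ $X\gets J^-$\;
\For{$i=1,2$, as long as $|X|>4\eta$}{
 \eIf{$\exp\big(\kappa^R_{B_1}(X^-)\big)>1+3\Gamma\zeta$}{
  $\mathcal P\gets\Split(B_1,X,R,\zeta)$\;
 }{
  $R'\gets R$ with $B_1$ flattened on $X^-$\;
  $\mathcal P\gets\Split(B_2,X^-,R',4\Gamma\zeta)$, together with the two end pieces of $X$ of length $\eta$\;
 }
 $X\gets$ a central piece of $\mathcal P$\;
}
$[\ell,u]\gets X$\;
\Return the partition of $J$ at the points $a+2\eta,\ \ell\pm\eta,\ u\pm\eta,\ b-2\eta$\;
\caption{$\Split(B,J,R,\theta)$ for a block $B$ of height $j$ and $J=[a,b]$}
\label{alg:split}
\end{algorithm}

A call is \emph{legal} if $R$ fixes exactly the maximum gates before $B$, $R$ is $\theta|J|$-accurate on $J$, and $\theta_0\le\theta\le1/\Gamma_j$.

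\begin{lemma}\label{lem:split}
All subcalls of a legal call are legal. If, in addition, $\kappa_B(J)\ge\Gamma_j\theta$, then every returned piece $Z$ satisfies $\Psi(Z)\ge\Psi(J)+2^j$.
\end{lemma}
\begin{proof}
We use induction on $j$. For $j=0$, situation (a) applies. For $j\ge1$, the definitions give
\begin{equation}\label{eq:params}
\Gamma_j\theta=16\Gamma^2\zeta\le1,\qquad\theta_0\le\theta\le\zeta,\qquad\theta|J|\le\zeta\eta\le\eta/16.
\end{equation}
In particular, Lemma~\ref{lem:transfer} applies with $\delta=\theta|J|$ and with the values $\eta,\zeta$ of the algorithm.

\paragraph{Legality.}
In the loop we have $|X^-|>\eta$, so $R$ is $\zeta|X^-|$-accurate on $X$. Together with $\Gamma\zeta\le1$, this makes the call on $B_1$ legal. In the second branch, $\kappa_{B_1}^R(X^-)\le3\Gamma\zeta<\ln2$. By Lemma~\ref{lem:flatten}, $R'$ is $4\Gamma\zeta|X^-|$-accurate on $X^-$. Together with $4\Gamma^2\zeta\le1$, this makes the call on $B_2$ legal.

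\paragraph{Short pieces.}
From now on assume $\kappa_B(J)\ge16\Gamma^2\zeta$. If $|Z|\le2\eta=2^{-n}|J|$, then (a) applies. So let $|Z|>2\eta$. The four intervals of radius $\eta$ around $a+\eta$, $\ell$, $u$ and $b-\eta$ end at points of the returned partition. The interior of $Z$ therefore avoids them. Hence $Z\subseteq Y^-$, where $Y$ is one of $[a+\eta,\ell]$, $[\ell,u]$ and $[u,b-\eta]$.

\paragraph{Outer pieces.}
Suppose that $Y$ is the first or the last of these. Since $[\ell,u]$ is central, $\kappa_B^R(Y)\le\frac12\kappa_B^R(J^-)$. Using both parts of Lemma~\ref{lem:transfer},
\[
\kappa_B(Z)+\theta_0~\le~\tfrac12\big(\kappa_B(J)+\zeta\big)+\zeta+\theta_0~\le~\tfrac12\kappa_B(J)+\tfrac52\zeta~\le~\tfrac34\kappa_B(J).
\]
So (b) applies.

\paragraph{The inner piece.}
Suppose that $Y=[\ell,u]$. Then $|Y|>4\eta$. So the loop ran twice and never chose an end piece of length $\eta$. Consider one iteration, and let $X$ be the interval at its start.
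\begin{itemize}
\item In the first branch, $\kappa_{B_1}^R(X^-)>\ln(1+3\Gamma\zeta)\ge2\Gamma\zeta$. Lemma~\ref{lem:transfer} gives $\kappa_{B_1}(X)\ge\Gamma\zeta$. By induction, the iteration raises $\Psi(X)$ by at least $n/2$.
\item In the second branch with $\kappa_{B_2}(X^-)\ge4\Gamma^2\zeta$, induction again gives an increase of at least $n/2$.
\item In the second branch with $\kappa_{B_2}(X^-)<4\Gamma^2\zeta$, we use $Y\subseteq X^-$, so that $Z\subseteq(X^-)^-$. Lemma~\ref{lem:transfer} gives $\kappa_{B_1}(Z)\le3\Gamma\zeta+\zeta$. Hence
\[
\kappa_B(Z)+\theta_0~\le~4\Gamma^2\zeta+3\Gamma\zeta+2\zeta~\le~9\Gamma^2\zeta~\le~\tfrac34\kappa_B(J),
\]
and (b) applies.
\end{itemize}
If the third case occurs in either iteration, we are done. Otherwise the two iterations together raise the potential by at least $n$.\qed
\end{proof}

\begin{lemma}\label{lem:cost}
A call of $\Split$ on the whole circuit takes $O(Nh)$ arithmetic operations.
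\end{lemma}
\begin{proof}
Under $R$, all gates before $B$ are affine. We keep their coefficients in one array, and a call on $B$ writes only to entries of gates in $B$. Values and right slopes of the gates of $B$ at a point then cost $O(|B|)$ operations, and so does flattening $B_1$. No logarithms are needed: $\exp\Phi^R_B$ is a product of $|B|$ rationals, and the tests in Algorithm~\ref{alg:split} compare such products, their squares or their quotients. The numbers $2^{2^j}$ and $\Gamma_j$ are tabulated once. A call evaluates $B$ at $O(1)$ points and makes at most two subcalls. Its cost therefore satisfies $T(j)\le2T(j-1)+O(N2^j/t)$ with $T(0)=O(1)$.\qed
\end{proof}

\subsubsection*{Step 3: Finding the Root.}
We maintain an interval $I=[a,b]$ with $a<x^*\le b$. A \emph{round} calls $\Split$ on the whole circuit with interval $I$, the empty restriction and $\theta=\theta_0$. It then uses~\eqref{eq:test} to move to the piece that satisfies the invariant.

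\begin{proof}[of Theorem~\ref{thm:arith}]
We first find $i\in\{0,\dots,L\}$ with $2^{i-1}<x^*\le2^i$. A binary search on $i$ with tabulated powers $2^{2^j}$ takes $O(N\log L)$ operations. We start from $I=[2^{i-1},2^i]$.

If $K>N^2$, we use parametric search~\cite{Meg79}. It processes the gates in order and keeps all processed gates affine on $I$. Whenever the wires of a maximum gate cross inside $I$, it tests the crossing point by~\eqref{eq:test} and shrinks $I$. At the end $f_N$ is affine on $I$, so $x^*=b$. This takes $O(N^2)=O(N\sqrt K)$ operations.

Otherwise, let $t$ be the least power of two with $t\ge\max\{2,\sqrt K\}$. Padding then increases $N$ by at most a constant factor. We perform rounds until $|I|\le2^{i-1-K}$. At that point $b\approx_{2^{-K}}x^*$, and Lemma~\ref{lem:exact} finishes the computation.

The call of each round is legal. Moreover, $f_N'(a)=0$ and $f_N'(b)\ge2^{-L}$. So the bend of the whole circuit on $I$ is at least $\ln2>\frac12=\Gamma_h\theta_0$. By Lemma~\ref{lem:split}, every round raises $\Psi(I)$ by at least $t$.

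Before the last round, $-\log|I|$ has grown by at most $K$. Each term $\log(\kappa_B+\theta_0)$ varies in a range of length
\[
\Lambda~=~\log\big(N(L+1)+1\big)+\log(2\Gamma_h)~=~O(t\log N+\log L).
\]
There are $t/2^j$ blocks of height $j$, so the weights of these terms sum to $3ht$. The number of rounds is therefore at most
\[
1+K/t+3h\Lambda~=~O\big(\sqrt K\,\log K\,\log(NL)\big).
\]
By Lemma~\ref{lem:cost}, each round takes $O(N\log K)$ operations, which gives the bound.

It remains to check the lengths of the numbers. The affine functions have $O(L)$-bit coefficients by Lemma~\ref{lem:circuit}, so products of slopes have $O(NL)$ bits. Each $\theta$ is an integer multiple of $\theta_0$ in $(0,1]$. Each new endpoint is an affine combination of earlier ones with dyadic coefficients of $O(t)$ bits, and polynomially many endpoints are created. All lengths are thus polynomial.\qed
\end{proof}

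\subsubsection*{Comparison with Black-Box Methods.}
A \emph{black-box query} takes $\lambda\in(0,1]$ and returns $\Pr^\sigma(\lozenge G\cap\lozenge E)$ and $\Pr^\sigma(\lozenge E)$ for a policy $\sigma$ that attains $V(\lambda)$. A standard resisting-oracle argument, in the style of~\cite{NY83}, shows that such queries cannot save more than a constant factor over bisection (proof in Appendix~\ref{app}).

\begin{proposition}\label{prop:blackbox}
Consider a deterministic method that learns about the MDP only through at most $q\ge1$ black-box queries. There is an acyclic MDP with $m,L=O(q)$ on which its estimate of $\lambda^*$ has additive error at least $4^{-q}/16$.
\end{proposition}
Such a method needs at least $\frac12\log(1/\varepsilon)-2$ queries for precision $\varepsilon$. The proposition concerns only this mode of access: its instances are easy once the MDP can be read.

\section{Conclusion}
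On acyclic MDPs, the exact maximal conditional probability can be computed within the bit bound of one exact threshold query. It can also be computed for the arithmetic cost of about $\sqrt L$ queries. Both statements hold up to polylogarithmic factors. We do not know whether the square root can be removed, or whether a subquadratic arithmetic bound independent of $L$ exists. Our proofs rely on acyclicity and on convexity, so they do not cover general MDPs or stochastic games. Whether the methods pay off in a model checker remains to be tested.

\begin{thebibliography}{99}
\bibitem{AR08} Andr\'es, M.E., van Rossum, P.: Conditional probabilities over probabilistic and nondeterministic systems. In: TACAS (2008)
\bibitem{ACS14} Auger, D., Coucheney, P., Strozecki, Y.: Finding optimal strategies of almost acyclic simple stochastic games. arXiv:1402.0471 (2014)
\bibitem{BKKM14} Baier, C., Klein, J., Kl\"uppelholz, S., M\"arcker, S.: Computing conditional probabilities in Markovian models efficiently. In: TACAS (2014)
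\bibitem{BZ10} Brent, R.P., Zimmermann, P.: Modern Computer Arithmetic. Cambridge University Press (2010)
\bibitem{CJMMQ26} \v{C}e\v{s}ka, M., Junges, S., van der Maas, L., Mac\'ak, F., Quatmann, T.: Fast computation of conditional probabilities in MDPs and Markov chain families. arXiv:2605.11897 (2026)
\bibitem{CGNPY24} Chen, J., Ghadiri, M., Nguyen, H.A., Peng, R., Yang, J.: Entrywise approximate Laplacian solving. arXiv:2409.10022 (2024)
\bibitem{DKNV23} Dadush, D., Koh, Z.K., Natura, B., V\'egh, L.A.: An accelerated Newton--Dinkelbach method and its application to two variables per inequality systems. Math. Oper. Res. 48(4) (2023)
\bibitem{Din67} Dinkelbach, W.: On nonlinear fractional programming. Management Science 13(7) (1967)
\bibitem{GSW16} Gleixner, A.M., Steffy, D.E., Wolter, K.: Iterative refinement for linear programming. INFORMS J. Comput. 28(3) (2016)
\bibitem{GST26} Graur, A., Sidford, A., Tu, T.W.: Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110 (2026)
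\bibitem{GK26} G\"urtler, T., Kaminski, B.L.: noDice: Inference for discrete probabilistic programs with nondeterminism and conditioning. arXiv:2602.20049 (2026)
\bibitem{JTS21} Junges, S., Torfah, H., Seshia, S.A.: Runtime monitors for Markov decision processes. In: CAV (2021)
\bibitem{Meg79} Megiddo, N.: Combinatorial optimization with rational objective functions. Math. Oper. Res. 4(4) (1979)
\bibitem{Meg83} Megiddo, N.: Applying parallel computation algorithms in the design of serial algorithms. J. ACM 30(4) (1983)
\bibitem{NY83} Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{NHR99} Ng, A.Y., Harada, D., Russell, S.: Policy invariance under reward transformations: Theory and application to reward shaping. In: ICML (1999)
\bibitem{OC93} O'Cinneide, C.A.: Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65 (1993)
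\bibitem{Sch71} Sch\"onhage, A.: Schnelle Berechnung von Kettenbruchentwicklungen. Acta Informatica 1 (1971)
\end{thebibliography}

\appendix
\section{Proofs}
\label{app}

\subsubsection*{Proof for Lemma~\ref{lem:circuit}.}
Pair each state $s$ with the set $Q$ of those labels among $G,E$ that the run has visited so far, including $s$. The set $Q$ does not change along a self-loop, so this product is acyclic and has size $O(m)$. A run that stays in $(s,Q)$ forever receives the payoff $x-1$ if $Q=\{G,E\}$, the payoff $-1$ if $Q=\{E\}$, and $0$ otherwise. The expected payoff of a policy $\sigma$ is
\[
x\cdot\Pr\nolimits^\sigma(\lozenge G\cap\lozenge E)-\Pr\nolimits^\sigma(\lozenge E).
\]

Define values in reverse topological order. A stop action has the payoff of its state as its value. Any other action has the average of the values of its successors, under the normalized probabilities. A state has the maximum of the values of its actions.

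This is the optimal expected payoff. Indeed, a run can stay in a state forever with positive probability only if that state has a stop action. By induction, any behaviour at a state therefore earns at most a convex combination of the values of its actions. Repeating a best action attains their maximum.

We express these equations by binary sum and maximum gates, and append a maximum of $0$ and the value of the initial state. The constant $-1$ is a toll. This gives a circuit with $O(m)$ gates. Under a selection, $A_g^\sigma$ and $P_g^\sigma$ are sums of probabilities of mutually exclusive finite paths. So they are multiples of $1/D$ with $0\le A_g^\sigma\le P_g^\sigma\le1$.

A selection that does not choose $0$ at the last gate describes a memoryless policy of the product, with $A_N^\sigma=\Pr^\sigma(\lozenge G\cap\lozenge E)$ and $P_N^\sigma=\Pr^\sigma(\lozenge E)$. As $\lambda^*>0$, some selection has $A^\sigma_N>0$, and the root $r$ lies in $[1,D]$. Since $f_N(r)=0$, every policy $\sigma$ satisfies $r\cdot\Pr^\sigma(\lozenge G\cap\lozenge E)\le\Pr^\sigma(\lozenge E)$. Thus $\lambda^*\le1/r$, and a selection that attains~\eqref{eq:root} gives equality.\qed

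\subsubsection*{Proof for Proposition~\ref{prop:blackbox}.}
We use MDPs in which each action of the initial state leads directly to absorbing states. For $0<A\le\frac12$ and $r\in[1,2]$, an action may reach $G\cap E$ with probability $A$, reach $E\setminus G$ with probability $A(r-1)$, and otherwise miss $E$. We identify this action with the line $A(x-r)$. A query $\lambda$ returns a highest line at $x=1/\lambda$, and $x^*$ is the least root of a line.

The adversary builds nested intervals $I_i=[a_i,b_i]$ of length $w_i=4^{-i}$, starting from $I_0=[1,2]$. Put $\gamma=4^{-2q-3}$. For $0\le i\le q$, the two lines of index $i$ are
\[
s_i(x-b_i)\quad\text{and}\quad S_i(x-b_i+w_i/4),\qquad\text{where } s_i=4^i\gamma,\ S_i=4^{2q+2-i}\gamma.
\]
At the $i$-th query $x$, the adversary takes for $I_i$ the second or the third quarter of $I_{i-1}$, so that $x$ is not in its interior. It answers with a highest line of index at most $i$. We may assume that exactly $q$ queries are made. Afterwards it adds a line of index $q+1$, with slope $4^{q+1}\gamma$ and root $r\in\{a_q+w_q/4,\ b_q-w_q/4\}$.

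A line of index greater than $i$ has its slope in $[4s_i,S_i/4]$ and its root in the middle half of $I_i$. For $x\le a_i$, its value is thus at most $4s_i(x-a_i-w_i/4)\le s_i(x-b_i)$. For $x\ge b_i$, its value is at most $\frac14S_i(x-a_i)\le S_i(x-b_i+w_i/4)$. So all answers are valid for both choices of $r$.

In both cases $r$ is the least root, and $\lambda^*=1/r$. The two values of $\lambda^*$ differ by at least $4^{-q}/8$, so the estimate is off by at least $4^{-q}/16$ for one of them. There are $2q+3$ actions at the initial state, and all probabilities are dyadic with $O(q)$ bits.\qed

\end{document}
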